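\documentclass[onecolumn,amssymb,amsmath,pre]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\U}{\mathcal U}

\begin{document}

\title{Universal critical exponents at the saddle-node transition of neuronal networks with weak synapses on sparse expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Critical phenomena in stochastic cortical models are usually derived from rate equations, which are exact only for special networks. We prove that the exponents of the saddle-node transition do not depend on the wiring. The network may be any directed or undirected graph with degrees at most $2c$ that is a sufficiently good spectral expander. Each synapse transmits with probability of order $1/c$, and $c$ may stay bounded as the number $N$ of neurons grows. Assuming that the rate equations have a nondegenerate saddle-node with a stable second direction, we show that every such network has its own critical noise intensity $n_c$. For small $\Delta=n-n_c$, the mean lifetime of the low activity state is of order $\Delta^{-1/2}$ if $\Delta\ge N^{-2/3}$, of order $N^{1/3}$ if $|\Delta|\le N^{-2/3}$, and of order $|\Delta|^{-1/2}\exp\Theta(N|\Delta|^{3/2})$ if $-N^{-1/2}\le\Delta\le-N^{-2/3}$. Suppose in addition that the saddle-node lies on an invariant circle and attracts all points except one hyperbolic source. Then the same laws hold for the interval between paroxysmal spikes, and for $|\Delta|\le N^{-2/3}$ the Markov chain of all $N$ neurons has mixing time of order $N^{1/3}$. The proof uses neither detailed balance, nor monotonicity, nor a tree-like structure. It constructs a collective coordinate whose drift at $n_c$ is exactly the product of two fluctuations.
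\end{abstract}

\maketitle

\section{Introduction}

When its input grows, a population of excitatory and inhibitory neurons may jump from low to high activity, or it may begin to emit large synchronous spikes. Lee, Lopes, Mendes, and Goltsev \cite{Lee} traced both events, in a cortical model driven by shot noise, to a saddle-node bifurcation of two rate equations. They took the frequency of the spikes as an order parameter and found that it grows as a square root. They also proposed a finite-size scaling law for the relaxation rate, with an undetermined exponent $\nu$, and suggested that such collective properties are universal.

The derivation of the rate equations requires independent inputs. This holds on directed tree-like networks over bounded times \cite{DGZ,Goltsev}. Cortical circuits, however, have many reciprocal connections and short loops \cite{Song}. On such a network of bounded degree, the error in the rate equations need not vanish as $N\to\infty$, and it can be much larger than the critical region. Moreover, a perturbation that is small together with its first derivative can still split a saddle-node into several, or change its exponents. The wiring can matter: in a related model, simulations indicate that an infinite-period transition of the complete graph is absent on lattices \cite{Assis}.

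The exponents to be expected are those of the normal form $\dot z=\Delta+z^2$ with weak noise \cite{EK,LLB}. On the complete graph, a critical window of width $N^{-2/3}$ and a mixing time of $N^{1/3}$ updates per site were proved for the Potts model \cite{Cuff}. Long-time results for oscillators and Hawkes processes on graphs assume a diverging degree and stay away from bifurcations \cite{Coppini,Agathe}. Cavity equations allow reciprocal connections but need a tree-like network \cite{Metz}. Operator norm conditions give functional inequalities and rapid mixing for general couplings \cite{BB,EKZ,Wang}, but these results concern equilibrium systems at high temperature.

In the present paper, we prove that the normal form gives the true exponents on every sufficiently good expander with weak synapses. First, we construct the critical point of an individual network and a collective coordinate that obeys an exact equation there. Second, we find the lifetime of the low activity state across the critical region. Third, for the second-order transition, we find the frequency of paroxysmal spikes and the critical relaxation time of the full microscopic state. The main new estimate is a bound on the second-order response that is uniform in time and in $N$. Its proof starts from a discrete version of the gradient formulas for diffusions \cite{BE,EL}. We also use correctors \cite{PSV} and storage functions \cite{Willems}. The longer calculations are in the Appendices.

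\section{Model}

The neurons $j=1,\dots,N$ form an excitatory population $V_e$ and an inhibitory population $V_i$, of sizes $g_eN$ and $g_iN$. A state is a vector $x\in\{0,1\}^N$. Its activities $\rho(x)=(\rho_e,\rho_i)$ are the averages of $x$ over the two populations.

A neuron $j\in V_a$ is updated at rate $\mu_j=\mu_a$. At an update, each active presynaptic neuron delivers a spike with probability $\tilde c/c$, independently of the others. If $k_e$ excitatory and $k_i$ inhibitory spikes arrive, then $j$ becomes active with probability $\phi_n(k_e,k_i)$, and inactive otherwise. In the continuous-time form of the model of \cite{Lee}, $\phi_n$ is the probability that $k_eJ_e+k_iJ_i$, plus shot noise of intensity $n$, reaches a threshold. We allow any response function with $0<\phi_n(0,0)<1$ whose first two derivatives in $n$ are uniformly bounded. The function $\phi$ and the positive numbers $\tilde c,g_a,\mu_a$ are fixed, and $\mu=\min(\mu_e,\mu_i)$.

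Let $f_j(x)$ be the probability that an update makes $j$ active. Let $D_jh$ be the value of $h$ at $x_j=1$ minus its value at $x_j=0$. The process $X_t$ has generator
\begin{equation}
L_nh=\sum_j\mu_j(f_j(x)-x_j)\,D_jh ,\label{gen}
\end{equation}
and neuron $j$ flips at rate $\lambda_j=\mu_j|f_j-x_j|$.

We write $\nabla h=(D_jh)_j$ and $\nabla^2h=(D_jD_kh)_{jk}$. The $\ell^m$ norm is $|\cdot|_m$, with $|\cdot|=|\cdot|_2$, and $\|\cdot\|$ is the Euclidean operator norm. We measure observables by the seminorm
\[
[h]=\sqrt N\,\max_x|\nabla h(x)| .
\]
Integrating the multilinear extension of $h$ along a segment gives $\max h-\min h\le[h]$. Also $|L_nh|\le C[h]$. Here and below, $C$ and $\kappa$ are large and small positive constants that do not depend on $N$, $n$, or the network. We write $\asymp$ for equality up to such constants.

\subsection{Networks}

Let $A_{jk}=1$ if $k$ is presynaptic to $j$, and $A_{jk}=0$ otherwise, with $A_{jj}=0$. For $\varepsilon<1$, we call the network an \emph{$\varepsilon$-expander} if all in-degrees and out-degrees are at most $2c$ and
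\begin{equation}
\|A-(c/N)\one\one^{T}\|\le\varepsilon c .\label{exp}
\end{equation}
Nothing else is assumed about loops or about the positions of the inhibitory neurons. The entries of the matrix in Eq.~(\ref{exp}) show that $1/N\le\varepsilon$ and $1/c\le2\varepsilon$.

Undirected random $c$-regular graphs are $\varepsilon$-expanders with $\varepsilon=3/\sqrt c$, with probability tending to one \cite{Friedman}. Thus a fixed large degree is enough for our results. Classical random graphs with $c\ge C\log N$ are further examples \cite{LLV}. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly over networks.

\subsection{Rate equations}

Let $\Psi_n(r_e,r_i)$ be the mean of $\phi_n$ over independent Poisson variables with means $\tilde cg_er_e$ and $\tilde cg_ir_i$. The rate equations of \cite{Lee} are
\begin{equation}
\dot r_a=\mu_a(\Psi_n(r)-r_a),\qquad a=e,i .\label{rate}
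\end{equation}
Put $\psi(x)=\Psi_n(\rho(x))$. The following lemma is proved in Appendix~\ref{appA}.

\begin{lemma}\label{syn}
There is $\eta>0$ such that, for small $\varepsilon$ and all $x$, the numbers $f_j$ and $\psi$ lie in $[\eta,1-\eta]$, and
\[
|f-\psi\one|+|\partial_nf-\partial_n\psi\,\one|\le C\varepsilon\sqrt N,\qquad
\big\|\big(D_k(f_j-\psi)\big)_{jk}\big\|\le C\varepsilon .
\]
\end{lemma}

Thus the drift of $\rho(X_t)$ differs from Eq.~(\ref{rate}) by $O(\varepsilon)$. We recall Freedman's inequality \cite{Freedman}: a martingale with jumps at most $b$ and predictable quadratic variation at most $V$ rises by $y$ with probability at most $\exp[-y^2/2(V+by)]$. With Gronwall's lemma it gives the \emph{tracking property}. For any fixed time horizon and accuracy, and small $\varepsilon$, $\rho(X_t)$ follows Eq.~(\ref{rate}) except with probability $Ce^{-\kappa N}$.

\subsection{Steady states}

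We assume throughout that Eq.~(\ref{rate}) has a saddle-node $r_0=(u_0,u_0)$ at $n=n_0$. With $\Psi_a=\partial\Psi/\partial r_a$ and $\Psi''=d^2\Psi(u,u)/du^2$ evaluated there, the precise assumption is
\begin{equation}
\Psi=u_0,\quad\Psi_e+\Psi_i=1,\quad\Psi''>0,\quad\gamma_1\equiv\partial_n\Psi>0,\quad
t_0\equiv\frac{\Psi_e}{\mu_e}+\frac{\Psi_i}{\mu_i}>0 .\tag{SN}
\end{equation}
This is the point called $n_{c2}$ in \cite{Lee}. The Jacobian has eigenvalues $0$ and $-\gamma$, where $\gamma=\mu_e\mu_it_0$. The corresponding coordinates are
\[
\zeta_1(r)=\sum_a\frac{\Psi_a}{\mu_a}(r_a-u_0),\qquad\zeta_2(r)=r_e-r_i .
\]

Fix a small $R$. The \emph{box} is the set $\{|\zeta_1|\le R,\ |\zeta_2|\le R^{3/2}\}$, and $\U$ is the set of states with $\rho(x)$ in the box. Its \emph{front} is the side $\zeta_1=R$. The \emph{inner box} is the box scaled by $3/4$. The \emph{entrance} is the part of the inner box with $\zeta_1\le-R/4$. In the box, at $n=n_0$,
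\[
\dot\zeta_1=\gamma_2\zeta_1^2+O(R^{5/2}),\qquad\dot\zeta_2=-\gamma\zeta_2+O(R^2),\qquad\gamma_2=\Psi''/2t_0^2 .
\]
The flow therefore points strictly inward on the three sides other than the front. If $\varepsilon$ and $|n-n_0|$ are small and the process starts in the inner box, tracking gives
\begin{equation}
\Pr(\text{first exit occurs by time $t$, and not through the front})\le C(1+t)e^{-\kappa N}.\label{side}
\end{equation}

We choose $R$ first, then the range of $n$, and $\varepsilon$ last. Constants in Sec.~\ref{crit} and Appendices~\ref{appA}--\ref{appD} do not depend on $R$. Neither does a constant that multiplies an explicit power of $R$.

\section{Critical point of a given network}\label{crit}

\subsection{Network without feedback}

The population acts on itself through $\psi(x)$. We replace this feedback by a constant $u\in[\eta/2,1-\eta/2]$ and keep all other interactions. Fix a smooth function $S:\mathbb R\to[\eta/4,1-\eta/4]$ with bounded derivatives that is the identity on $[\eta/2,1-\eta/2]$. Put
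\[
f^*_j=S(f_j-\psi+u).
\]
Let $L_*$ be the generator (\ref{gen}) with these probabilities, $Q_t$ its semigroup, and $\pi$ its stationary law. With $B=\sum_j\mu_jD_j$ we have
\begin{equation}
L_n=L_*+(\psi-u)B\qquad\text{wherever }|\psi-u|\le\eta/2 .\label{split}
\end{equation}
Define a corrector and its mean-field counterpart by
\[
\chi=\int_0^\infty(Q_t\psi-\pi\psi)\,dt,\qquad
\bar\chi(r)=\int_0^\infty\big(\Psi_n(r(t))-\Psi_n(u,u)\big)dt ,
\]
where $r_a(t)=u+e^{-\mu_at}(r_a-u)$. Write $\bar B=\sum_a\mu_a\partial/\partial r_a$.

\begin{proposition}\label{resp}
For small $\varepsilon$, the following hold uniformly in $u$ and in $n$ near $n_0$.

(a) $[Q_th]\le e^{-\mu t/2}[h]$ and $\mathrm{Var}_\pi h\le C[h]^2/N$ for every $h$. Also $\pi\rho_a=u+O(\varepsilon)$.

(b) $|\nabla\chi|_\infty+\|\nabla^2\chi\|\le CN^{-7/8}$ at every state, and
\[
[\chi-\bar\chi\circ\rho]+[B\chi-(\bar B\bar\chi)\circ\rho]=o(1).
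\]
\end{proposition}

The proof is in Appendices~\ref{appB} and \ref{appC}. The bound on $[B\chi]$ is the second-order estimate that fixes the exponents.

\subsection{Collective coordinate}

Consider the continuous map $(u,n)\mapsto(\pi\psi-u,\ \pi B\chi-1)$. By Proposition~\ref{resp} and the bound $|Bh|\le C[h]$, it is uniformly $o(1)$-close to
\[
(u,n)\mapsto\Big(\Psi_n(u,u)-u,\ \frac{d}{du}\Psi_n(u,u)-1\Big).
\]
By (SN), the latter map has a nondegenerate zero at $(u_0,n_0)$. Brouwer's theorem gives a zero $(u_c,n_c)=(u_0,n_0)+o(1)$ of the former. This $n_c$ is the critical point of the network.

From now on $\psi$, $L_*$, $Q_t$, $\pi$, and $\chi$ are taken at $(u_c,n_c)$. Put
\[
z=\chi,\qquad p=\psi-u_c,\qquad q=B\chi-1 .
\]
All three have mean zero under $\pi$, and $L_*z=-p$. Equation~(\ref{split}) gives $L_{n_c}z=-p+p(1+q)$, that is,
\begin{equation}
L_{n_c}z=p\,q\qquad\text{wherever }|p|\le\eta/2 .\label{exact}
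\end{equation}
This identity has no error term, although $\varepsilon$ does not tend to zero with $N$.

\subsection{Slow and fast variables}

Let $w=\rho_e-\rho_i-\pi(\rho_e-\rho_i)$. The next proposition, proved in Appendix~\ref{appD}, says that $p$ and $q$ are proportional to $z$, up to variables that relax quickly.

\begin{proposition}\label{fast}
For small $R$, and then small $\varepsilon$, there are a vector-valued function $e(x)$ and functions $W_m\ge w^m$, $m=2,4$, with the following properties on $\U$.

(a) $|e|\le CR$, $W_m\le CR^m$, $z=\zeta_1(\rho)+O(R^2)$, and $|\nabla W_2|+|\nabla(z-\zeta_1\circ\rho)|\le CR/\sqrt N$.

(b) $|p-z/t_0|+|q-\gamma_2t_0z|\le C(|w|+|e|+1/N)$.

(c) If $\tilde L=L_{n_c}+\sum_j\mu_jv_j(x)D_j$ is a generator of the form (\ref{gen}) and $|v_j(x)|\le v(x)$, then
\begin{equation}
\tilde LW_m\le-\kappa(W_m+|e|^m)+C\big(R^mz^m+v^m+N^{-m/2}\big).\label{store}
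\end{equation}
\end{proposition}

Let $\Delta=n-n_c$ be small. Lemma~\ref{syn} gives, on $\U$,
\[
(L_n-L_{n_c})z=\Delta\big(\partial_n\psi\,Bz+O(\varepsilon+|\Delta|)\big)=\Delta\big(\gamma_1+O(R)\big).
\]
By part (b), $|pq-\gamma_2z^2|\le\gamma_2z^2/4+C(w^2+|e|^2+N^{-2})$. Put
\[
z_\pm=z\pm C_0W_2
\]
and apply Eq.~(\ref{store}) to $L_n$, with $v=C|\Delta|$. For large $C_0$, the negative term in Eq.~(\ref{store}) absorbs $w^2+|e|^2$. For small $R$ it also absorbs the term $W_2^2$ that appears when $z^2$ is compared with $z_\pm^2$. We obtain, at every state of $\U$,
\begin{equation}
L_nz_-\ge\tfrac14\gamma_2z_-^2+a_-\Delta-C/N,\qquad
L_nz_+\le4\gamma_2z_+^2+a_+\Delta+C/N,\label{ric}
\end{equation}
where $\gamma_1/2\le a_\pm(x)\le2\gamma_1$. These two inequalities replace the normal form.

\section{Lifetime of the low activity state}

Let $\tau$ be the first time at which $\rho(X_t)$ leaves the box. At a first-order transition this is the onset of the jump to high activity. At a second-order transition it is the onset of a spike.

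\begin{theorem}\label{life}
Assume (SN), and let $R$ be small. There are $\varepsilon_0,\Delta_0>0$ such that every $\varepsilon$-expander with $\varepsilon\le\varepsilon_0$ has a critical point $n_c=n_0+o(1)$ with the following property. Let $\Delta=n-n_c$ satisfy $|\Delta|\le\Delta_0$, let $\rho(x)$ lie in the entrance, and put $T=\E_x\tau$.

(a) If $\Delta\ge N^{-2/3}$, then $T\asymp\Delta^{-1/2}$.

(b) If $|\Delta|\le N^{-2/3}$, then $T\asymp N^{1/3}$.

(c) If $-N^{-1/2}\le\Delta\le-N^{-2/3}$, then
\[
\kappa|\Delta|^{-1/2}e^{\kappa N|\Delta|^{3/2}}\le T\le C|\Delta|^{-1/2}e^{CN|\Delta|^{3/2}} .
\]

(d) If $\Delta<-N^{-1/2}$, then the upper bound in (c) holds, and $\log T\ge\kappa\max(N^{1/4},N|\Delta|^{C})$.

The upper bounds hold for all $x\in\U$. From the inner box, the exit is through the front with probability at least $1-Ce^{-\kappa N}$.
\end{theorem}

The theorem determines $n_c$ up to $O(N^{-2/3})$. For the proof, put
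\[
s=\max(|\Delta|^{1/2},N^{-1/3}),\qquad\beta=Ns^3\ge1,\qquad\xi_\pm=z_\pm/s,\qquad\mathcal A=L_n/s .
\]
Then Eq.~(\ref{ric}) reads
\begin{equation}
\mathcal A\xi_-\ge\kappa\xi_-^2+a_-\Delta/s^2-Cs,\qquad
\mathcal A\xi_+\le C\xi_+^2+a_+\Delta/s^2+Cs .\label{ric2}
\end{equation}
Let $\delta_j$ be the change of $\xi=\xi_\pm$ when $j$ flips. For a test function $F$,
\begin{equation}
\mathcal AF(\xi)=F'(\xi)\mathcal A\xi+\frac1s\sum_j\lambda_j\int_0^{\delta_j}\big(F'(\xi+t)-F'(\xi)\big)dt .\label{ito}
\end{equation}
Proposition~\ref{fast}(a) gives $|\delta_j|\le C/(s\sqrt N)\le1$ and $s^{-1}\sum_j\lambda_j\delta_j^2\le C/\beta$. It also shows that at least $\kappa N$ neurons have $|\delta_j|\asymp1/(Ns)$. These neurons alone contribute at least $\kappa/\beta$ to the last sum.

\subsection{Upper bounds}

If $\mathcal AF(\xi_-)\ge b>0$ on $\U$, Dynkin's formula gives $\E_x\tau\le(\sup F-\inf F)/(bs)$.

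Suppose first that $\Delta>0$ and that $\beta$ exceeds a large constant. Then $\mathcal A\xi_-\ge\kappa(1+\xi_-^2)$. The choice $F=\arctan$ gives $\mathcal AF\ge\kappa-C/\beta$, and so $\E_x\tau\le C/s$.

For general $\Delta$, take $F'(\xi)=G(\xi)/(1+\xi^2)$. Here $G(\xi)=e^{\Lambda\xi}$ on $[-\xi_0-1,\xi_0+1]$, and $G$ is continued by constants outside this interval. Let $\Lambda=C_1\beta$. Since $G$ increases, replacing $G(\xi+t)$ by $G(\xi)$ can only lower the integral in Eq.~(\ref{ito}). The integral is therefore at least $-CF'(\xi)\delta_j^2$.

If $|\xi|\le\xi_0$ and $\Lambda|\delta_j|\le1$, the part just discarded is at least $\kappa\Lambda F'(\xi)\delta_j^2$. The condition on $\delta_j$ holds for the $\kappa N$ neurons above, because $\Lambda/(Ns)=C_1s^2$ is small. Hence
\[
\mathcal AF\ge F'(\xi)\big(\kappa\xi^2-C+\kappa C_1 1_{\{|\xi|\le\xi_0\}}\big).
\]
For large $\xi_0$, and then large $C_1$, the right side is at least $\kappa\min G$. Thus $\E_x\tau\le Cs^{-1}e^{C\beta}$.

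The two estimates give all the upper bounds. If $\Delta_0$ is small, they also give the last assertion of the theorem, by Markov's inequality and Eq.~(\ref{side}).

\subsection{Lower bounds}

In the entrance $\xi_+\le-R/(8s)$, and $\xi_+$ must become positive before the front is reached. Other exits are negligible by Eq.~(\ref{side}). For $F=\pi/2+\arctan$, Eqs.~(\ref{ric2}) and (\ref{ito}) give $\mathcal AF(\xi_+)\le C$. Hence, for $M\ge0$,
\begin{equation}
\Pr(\xi_+\ge-M\text{ at some time before }t\wedge\tau)\le C(1+M)(s+st).\label{slow}
\end{equation}
With $M=0$ this proves $T\ge\kappa/s$.

Now let $\Delta=-s^2$. Then $\mathcal A\xi_+\le C\xi_+^2-\kappa$. Take $F=e^{\Lambda\xi}$ with $\Lambda=\kappa_1\min(\beta,s\sqrt N)$ and $\kappa_1$ small, so that $\Lambda|\delta_j|\le1$. We may assume $\Lambda\ge1$, since otherwise the preceding bound suffices. Equation~(\ref{ito}) gives
\[
\mathcal AF\le\Lambda F\,(C\xi_+^2-\kappa+C\kappa_1).
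\]
This is negative on a fixed interval $[-\xi_1,0]$, and at most $Ce^{-\Lambda\xi_1/2}$ to the left of it. So $\xi_+$ becomes positive by time $t\wedge\tau$ with probability at most $e^{-\Lambda}+Cst\,e^{-\Lambda\xi_1/2}$. It follows that $T\ge\kappa s^{-1}e^{\kappa\Lambda}$. This proves (c) and the bound $\kappa N^{1/4}$ in (d).

For the remaining bound, cut the integrals that define $\chi$ and $W_2$ (Appendix~\ref{appD}) at time $C\log(1/s)$, and use the truncated $\chi$ in $W_2$. By Proposition~\ref{resp}(a) and Eq.~(\ref{hess}), this changes $z_+$ by $O(s^3)$, both uniformly and in $[\cdot]$. Hence the second inequality in (\ref{ric2}) survives. By Eq.~(\ref{finite}), the jumps of the new $z_+$ are at most $s^{-C}/N$. The same argument now applies with $\Lambda=\kappa Ns^{C}$, for a larger $C$. This completes the proof of Theorem~\ref{life}.

\section{Second-order phase transition}

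The transition is continuous when the orbit that leaves the saddle-node returns to it. We add the following assumption on Eq.~(\ref{rate}) at $n=n_0$.

\begin{quote}
(IC) There is a hyperbolic source $r_3$, and every other orbit converges to $r_0$. The unstable separatrix of $r_0$ returns to $r_0$ along the center direction.
\end{quote}
This is the saddle-node on an invariant circle, the scenario found numerically in \cite{Lee} for slow inhibition.

Near $r_0$, orbits approach the center manifold $\zeta_2=O(\zeta_1^2)$ exponentially fast and move along it with speed of order $\zeta_1^2$ \cite{Kuz}. Hence, for small $R$, every orbit from the front follows the separatrix and then passes through the interior of the entrance.

\subsection{Frequency of paroxysmal spikes}

Let $2R_1$ be the largest distance from $r_0$ along the separatrix. A \emph{spike} is an excursion of $\rho(X_t)$ from the entrance to distance $R_1$ from $r_0$ and back to the entrance. Let $\omega$ be the long-time number of spikes per unit time. It exists because the chain is finite and irreducible.

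\begin{theorem}\label{freq}
Assume (SN) and (IC). For suitable $\varepsilon_0$ and $\Delta_0$, the bounds (a)--(d) of Theorem~\ref{life} hold with $T=1/\omega$, on every $\varepsilon$-expander with $\varepsilon\le\varepsilon_0$ and with the same $n_c$. In particular, $\omega\asymp(n-n_c)^{1/2}$ for $N^{-2/3}\le n-n_c\le\Delta_0$.
\end{theorem}

\begin{proof}
Appendix~\ref{appD} shows that the process leaves a fixed neighborhood of $r_3$ in mean time at most $C\log N$. By compactness, orbits that start outside this neighborhood come close to $r_0$ in bounded time. By tracking, the process therefore reaches the inner box in mean time at most $C\log N$ from any state.

Let $\bar T=\max_{x\in\U}\E_x\tau$. From the inner box the process exits in mean time at most $\bar T$. Except with probability $Ce^{-\kappa N}$, it exits through the front, follows the separatrix, and reaches the entrance in bounded time. Repeating after each failure, we see that this sequence is completed from any state in mean time at most
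\begin{equation}
C(\bar T+\log N).\label{return}
\end{equation}
From a state $x$ of the entrance, the mean time to complete a spike is thus at least $\E_x\tau$ and at most $\bar T+C+Ce^{-\kappa N}(\bar T+\log N)$. By the ergodic theorem, $1/\omega$ is an average of these mean times.
\end{proof}

\subsection{Critical slowing down}

Let $d(t)$ be the largest total variation distance between the laws of $X_t$ from two initial states. The mixing time $t_{\rm mix}$ is the first time at which $d(t)\le1/4$. It takes into account every observable of the $N$ neurons.

\begin{theorem}\label{mix}
Assume (SN) and (IC). There is $\varepsilon_0>0$ such that, on every $\varepsilon$-expander with $\varepsilon\le\varepsilon_0$,
\[
t_{\rm mix}\asymp N^{1/3}\qquad\text{for }|n-n_c|\le N^{-2/3}.
\]
\end{theorem}

Here $s=N^{-1/3}$. For constants $M$ and $M'$, define the \emph{core}
\[
\mathcal C=\{x\in\U:\ -2M\le\xi_-\le\xi_+\le0,\ W_4\le M's^4\}.
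\]
The following lemma is proved in Appendix~\ref{appE}.

\begin{lemma}\label{core}
Fix $M$, $M'$, and $T_1$. If $\varepsilon$ is small, $x,x'\in\mathcal C$, and $t,t'\in[2/s,T_1/s]$, then the law of $X_t$ from $x$ and the law of $X_{t'}$ from $x'$ are within total variation distance $1-\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{mix}]
Start in the entrance. By Eqs.~(\ref{side}) and (\ref{slow}), there is $t_1=\kappa/s$ such that, with probability at least $0.9$, the process stays in $\U$ with $\xi_+\le0$ until time $t_1$.

For large $M$, Eq.~(\ref{ric2}) gives $\mathcal A\arctan(\xi_-/M)\ge\kappa M$ on $\{\xi_-\le-M\}$. So $\xi_-$ reaches $-M$, or the process exits, in mean time at most $C/(Ms)$. Next, let $F$ decrease smoothly from $1$ to $0$ on $[-2M,-M]$, with $|F''|\le C/M^2$. The drift of $\xi_-$ is positive there, so $\mathcal AF\le C/M^2$. Therefore
\begin{equation}
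\Pr(\text{from }\xi_-\ge-M,\ \xi_-\text{ falls below }-2M\text{ before time }s^{-1}\wedge\tau)\le C/M^2 .\label{fall}
\end{equation}
For large $M$ it follows that, with probability at least $0.7$, we have $-2M\le\xi_-\le\xi_+\le0$ throughout $[t_1/2,t_1]$. Apply Eq.~(\ref{store}) on this interval to the process killed when these bounds fail. The mean of $W_4$ at time $t_1$ on survival is at most $CM^4s^4$. For large $M'$ we conclude that $X_{t_1}\in\mathcal C$ with probability at least $1/2$.

Together with Eq.~(\ref{return}), this shows that from any state the process visits $\mathcal C$ by a time $T_2/s$ with probability at least $1/4$. The strong Markov property and Lemma~\ref{core} give $d((T_2+2)/s)\le1-\kappa/16$. Since $d$ is submultiplicative, $t_{\rm mix}\le C/s$.

For the lower bound, take $t=\theta/s$ with $\theta$ small. From the entrance, Eq.~(\ref{slow}) gives $z\le z_+\le-5Ms$ at time $t$ with probability at least $0.9$. From the core, a smooth step function on $[0,1]$ in Eq.~(\ref{ito}) shows that $\xi_+$ reaches $1$ by time $t\wedge\tau$ with probability at most $C\theta$. Equations~(\ref{side}) and (\ref{fall}), the latter with $2M$ in place of $M$, then give $z\ge z_-\ge-4Ms$ with probability at least $0.9$. Hence $d(t)\ge0.8$.
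\end{proof}

\section{Discussion}

In the notation of the scaling hypothesis of \cite{Lee}, these laws correspond to $\sigma=1/2$ and $\nu=3/2$. The distance to criticality must be measured from the critical point of the given network. We have no closed formula for this point, and its distance from $n_0$ need not shrink as $N$ grows.

Inhibition is an obstacle to the usual coupling arguments. When $\Psi_i<0$, the sum of the absolute gains at the saddle-node is $\Psi_e+|\Psi_i|=1+2|\Psi_i|>1$. A bound that counts disagreeing neurons therefore fails before the transition is reached. The tangent process of Appendix~\ref{appB} keeps the signs.

The results have several limits. The constant $\varepsilon_0$ is not explicit, so we make no claim about a particular degree such as $c=10^3$. Conditions (SN) and (IC) are hypotheses on a planar differential equation, and we do not verify them for specific parameter values. We obtain two-sided bounds rather than scaling functions. The bounds on $\log T$ do not match for $\Delta<-N^{-1/2}$, and the mixing time is found only in the critical window. The Hopf transition is not treated; our method would need a third-order version of Proposition~\ref{resp}.

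\section{Conclusion}

We have proved that a nondegenerate saddle-node of the rate equations gives a sharp transition on every sufficiently good expander with weak synapses, including expanders of bounded degree. Loops and reciprocal connections may shift the critical noise intensity. They do not change the square-root law for the lifetime or the width $N^{-2/3}$ of the critical window. Under condition (IC), they also preserve the square-root growth of the spike frequency and the critical mixing time $N^{1/3}$. Within this class of networks, the critical behavior suggested by the solvable model of \cite{Lee} holds whether or not the network is solvable.

\appendix

\section{Synaptic estimates}\label{appA}

With probability at least $(1-\tilde c/c)^{2c}\ge e^{-4\tilde c}$, an update receives no spike. Since $0<\phi_n(0,0)<1$, this bounds $f_j$ away from $0$ and $1$. The same argument applies to $\psi$.

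Let $\bar\phi(h^e,h^i)$ be the mean of $\phi_n$ over Poisson variables with means $h^e$ and $h^i$. Its derivatives are bounded. Put $h_j^a=(\tilde c/c)\sum_{k\in V_a}A_{jk}x_k$. By Eq.~(\ref{exp}),
\begin{equation}
|h^a-\tilde cg_a\rho_a\one|\le C\varepsilon\sqrt N .\label{field}
\end{equation}
A binomial law with $m$ trials and success probability $y$ is within total variation distance $my^2$ of the Poisson law with the same mean. Hence, for $k\in V_a$,
\[
f_j=\bar\phi(h_j)+O(1/c),\qquad D_kf_j=(\tilde c/c)A_{jk}\big(\partial_a\bar\phi(h_j)+O(1/c)\big).
\]
The first formula and Eq.~(\ref{field}) bound $f-\psi\one$. The same argument with $\partial_n\phi_n$ bounds its derivative in $n$.

In the second formula, drop the error term, replace $A$ by $(c/N)\one\one^T$, and then replace $h^a_j$ by $\tilde cg_a\rho_a$. Each step costs $O(\varepsilon)$ in operator norm, by the degree bound, Eq.~(\ref{exp}), and Eq.~(\ref{field}) respectively. The resulting entries are $D_k\psi+O(N^{-2})$. This proves Lemma~\ref{syn}.

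Put $K_{jk}=A_{jk}/c+1/N$. The row and column sums of $K$ are at most $3$. For a set $I$ of neurons, let $D_I=\prod_{k\in I}D_k$. Each difference $D_k$ applied to $f_j$ produces a factor $(\tilde c/c)A_{jk}$ and a difference of $\phi_n$. Each difference applied to $\psi$ produces a factor $O(1/N)$. By the chain rule,
\begin{equation}
|D_If_j|+|D_If^*_j|\le C\prod_{k\in I}K_{jk},\qquad1\le|I|\le3 .\label{major}
\end{equation}
The matrix $F^*=(D_kf^*_j)_{jk}$ has entries $S'(f_j-\psi+u)D_k(f_j-\psi)+O(K_{jk}^2)$. So $\|F^*\|\le C\varepsilon$, and its norms on $\ell^1$ and $\ell^\infty$ are bounded. The Riesz--Thorin theorem gives
\begin{equation}
\|F^*\|_{\ell^m\to\ell^m}\le C\varepsilon^{1/4},\qquad8/7\le m\le8 .\label{RT}
\end{equation}

\section{Linear response}\label{appB}

\subsection{Tangent process}

Consider any generator $L=\sum_jb_jD_j$ of the form (\ref{gen}) whose flip rates $\lambda_j=|b_j|$ are bounded below. Let $x^I$ be the state $x$ with the neurons in $I$ flipped. The product rule $D_k(gh)=g(x^k)D_kh+(D_kg)h(x)$ gives, by induction,
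\begin{equation}
D_ILh(x)=\sum_{I'\subset I}\sum_j(D_{I'}b_j)(x^{I\setminus I'})\,D_jD_{I\setminus I'}h(x).\label{comm}
\end{equation}
Put $\mathsf J_{jk}=D_kb_j$. Put $\theta_{jk}=\lambda_j(x^k)/\lambda_j(x)-1$ for $j\ne k$, and $\theta_{jj}=0$. We attach a vector $Y_t\in\mathbb R^N$ to $X_t$. When $j$ flips, each $Y_k$ is multiplied by $1+\theta_{jk}$. Between flips,
\[
\dot Y_k=(\mathsf JY)_k-Y_k\sum_j\lambda_j\theta_{jk}.
\]
Thus $Y$ has drift $\mathsf JY$. Let $\mathcal L$ be the generator of $(X,Y)$. Since $D_kh$ does not depend on $x_k$,
\[
\mathcal L(y_kD_kh)=y_k\sum_{j}b_j(x^k)D_jD_kh+(\mathsf Jy)_kD_kh .
\]
Sum over $k$ and compare with Eq.~(\ref{comm}). This gives
\begin{equation}
\mathcal L(y\cdot\nabla h)=y\cdot\nabla Lh,\qquad y\cdot\nabla e^{tL}h(x)=\E_{x,y}\big[Y_t\cdot\nabla h(X_t)\big].\label{tan}
\end{equation}

\subsection{Decay without feedback}

In the rest of this appendix and in Appendix~\ref{appC}, $L=L_*$. Then $\mathsf J_{jk}=\mu_j(F^*_{jk}-\delta_{jk})$ and $\sum_j\theta_{jk}^2\le C\varepsilon^2$. By Eq.~(\ref{RT}), $\mathcal L|y|_m^m\le(-m\mu+C\varepsilon^{1/4})|y|_m^m$. Hence, for $8/7\le m\le8$,
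\begin{equation}
\E|Y_t|_m^m\le e^{-m\mu t/2}|y|_m^m,\qquad\max|\nabla Q_th|_m\le e^{-\mu t/2}\max|\nabla h|_m .\label{decay}
\end{equation}
The second bound follows from the first by Eq.~(\ref{tan}) and duality. The Cauchy--Schwarz inequality also gives the pointwise bound $|\nabla Q_th|^2\le Q_t|\nabla h|^2$.

Every generator considered here satisfies the variance formula
\begin{equation}
\mathrm{Var}_x\,h(X_t)=\int_0^t\E_x\sum_j\lambda_j\big(D_je^{(t-t')L}h\big)^2(X_{t'})\,dt' .\label{var}
\end{equation}
Letting $t\to\infty$ gives $\mathrm{Var}_\pi h\le C[h]^2/N$. The identity $\pi L_*\rho_a=0$ and the bound $|f^*-u\one|\le C\varepsilon\sqrt N$ give $\pi\rho_a=u+O(\varepsilon)$. This proves Proposition~\ref{resp}(a).

The pointwise gradient bound and Eq.~(\ref{var}) also give $|\nabla Q_1h|^2\le CQ_1h^2$. Hence, for $h\ge0$,
\begin{equation}
Q_1h(x^j)\le C\,(Q_1h^2(x))^{1/2}.\label{harnack}
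\end{equation}

\subsection{Bounds over finite times}

Let $\mathcal N(h)=\max_j\sum_{I\ni j,\,|I|\le3}\max_x|D_Ih|$. The term $I'=\varnothing$ in Eq.~(\ref{comm}) is a Markov generator acting on $D_Ih$, so it cannot increase $\max_x|D_Ih|$. Bound the other terms by Eq.~(\ref{major}) and sum over the sets $I$ that contain a given neuron. If this neuron lies in $I'$, use one column sum of $K$ and row sums for the rest of $I'$. Otherwise use row sums only. The total is at most $C\mathcal N(h)$. Gronwall's lemma gives
\begin{equation}
\mathcal N(Q_t\psi)\le Ce^{Ct}/N,\qquad\max|\nabla Q_th|_\infty\le e^{Ct}\max|\nabla h|_\infty ,\label{finite}
\end{equation}
where the second bound is the same argument for $|I|=1$.

\section{Second-order response}\label{appC}

\subsection{A maximal gradient}

Let $D^*_kh(x)$ be the maximum of $|D_kh(x')|$ over the states $x'$ that differ from $x$ in at most two places. Let $\nabla^*h=(D^*_kh)_k$. We claim that
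\begin{equation}
\max_x|\nabla^*Q_t\psi|_8\le Ce^{-\mu t/2}N^{-7/8}.\label{maxg}
\end{equation}
For $t\le1$ this follows from Eq.~(\ref{finite}).

Start $(X,Y)$ from $x'$ and the $k$th unit vector. The numbers $m_l=(\E Y_l^2)^{1/2}$ satisfy $\dot m_l\le C(m_l+(Km)_l)$. So $m_l(1)\le\hat K_{lk}$, where $\hat K=e^{C}e^{CK}$ has bounded row and column sums. Equation~(\ref{tan}) and two applications of Eq.~(\ref{harnack}) give
\[
|D_kQ_1h(x')|\le\sum_l\hat K_{lk}\big(Q_1(D_lh)^2(x')\big)^{1/2}\le C\sum_l\hat K_{lk}\big(Q_1(D_lh)^8(x)\big)^{1/8}.
\]
The right side does not depend on $x'$, and its $\ell^8$ norm in $k$ is at most $C\max|\nabla h|_8$. Take $h=Q_{t-1}\psi$ and use Eq.~(\ref{decay}). This proves Eq.~(\ref{maxg}).

\subsection{Two tangent vectors}

Attach two tangent vectors $Y$ and $Y'$ to the same $X$, and put
\[
\mathcal H_h(x,y,y')=\sum_{k\ne l}y_ky'_l\,D_kD_lh(x).
\]
We compare $\mathcal L\mathcal H_h$ with $\mathcal H_{Lh}$. For $G=D_kD_lh$, the jumps and their compensators contribute $y_ky'_l$ times
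\[
\sum_{j\ne k,l}\lambda_j\Big((1+\theta_{jk})(1+\theta_{jl})\big(G(x^j)-G(x)\big)+\theta_{jk}\theta_{jl}\,G(x)\Big)
\]
to $\mathcal L\mathcal H_h$. By Eq.~(\ref{major}), both $\theta_{jk}\theta_{jl}$ and $\lambda_j(1+\theta_{jk})(1+\theta_{jl})-\lambda_j(x^{\{k,l\}})$ are $O(K_{jk}K_{jl})$. Up to coefficients of this size, we have obtained the term $I'=\varnothing$ of Eq.~(\ref{comm}) for $I=\{k,l\}$.

The drifts $\mathsf Jy$ and $\mathsf Jy'$ contribute
\[
\sum_{k,l}y_ky'_l\sum_j\big(D_kb_j(x)\,D_jD_lh+D_lb_j(x)\,D_jD_kh\big).
\]
For $k\ne l$ these are the terms $|I'|=1$, again up to coefficients $O(K_{jk}K_{jl})$. The terms with $k=l$ are extra. They vanish for $j=k$, and otherwise have coefficients $O(K_{jk})$. Finally, the term $I'=I$ of Eq.~(\ref{comm}) is $O(K_{jk}K_{jl})D_jh$.

Every difference of $h$ that occurs is at most $4D^*_jh$ or $2D^*_kh$ in absolute value. Therefore
\begin{align*}
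|\mathcal L\mathcal H_h-\mathcal H_{Lh}|&\le C\sum_{j,k,l}K_{jk}K_{jl}|y_k||y'_l|(D^*_jh+D^*_kh)+C\sum_k|y_ky'_k|D^*_kh\\
&\le C\,|y|_{8/3}\,|y'|_2\,|\nabla^*h|_8 ,
\end{align*}
by H\"older's inequality and the boundedness of $K$ on every $\ell^m$.

Apply this to $h=Q_{t-t'}\psi$ at the point $(X_{t'},Y_{t'},Y'_{t'})$, take expectations, and integrate over $t'\in[0,t]$. By Eqs.~(\ref{decay}) and (\ref{maxg}), the integrand is at most $Ce^{-\mu t'}e^{-\mu(t-t')/2}N^{-7/8}|y|_{8/3}|y'|$. At the end point, use $|\mathcal H_\psi|\le CN^{-2}|Y_t|_1|Y'_t|_1\le CN^{-7/8}|Y_t|_{8/3}|Y_t'|$. We obtain
\begin{equation}
|\nabla^2Q_t\psi(x)\,y|\le Ce^{-\mu t/2}N^{-7/8}|y|_{8/3},\qquad[BQ_t\psi]\le Ce^{-\mu t/2},\label{hess}
\end{equation}
where the second bound is the case $y_k=\mu_k$. Since $|y|_{8/3}\le|y|$, integration in $t$ gives $\|\nabla^2\chi\|\le CN^{-7/8}$. Equation~(\ref{decay}) with $m=8$ gives the same bound for $|\nabla\chi|_\infty$.

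\subsection{Comparison with mean-field theory}

Let $H_t(x)=Q_t\psi(x)-\Psi_n(r(t))$, where $r(0)=\rho(x)$. We write $C_t$ for constants that are bounded on bounded time intervals. The equations for $Y$ and $\rho$ give
\[
\E\sum_k(Y_k(t)-e^{-\mu_kt}y_k)^2\le C_t\varepsilon^2|y|^2,\qquad\E|\rho(X_t)-r(t)|^2\le C_t\varepsilon .
\]
By Eq.~(\ref{tan}), $[H_t]\le C_t\varepsilon^{1/2}$.

Let $y$ be such that $x+y\in[0,1]^N$. Using multilinear extensions, put $V(b)=\nabla H_t(x+by)$ for $0\le b\le1$. Then $|V|\le C_t\varepsilon^{1/2}/\sqrt N$, and $|V''|\le C_t/\sqrt N$ by Eq.~(\ref{finite}). Taylor's formula with step $\varepsilon^{1/4}$ gives
\[
|\nabla^2H_t(x)\,y|=|V'(0)|\le C_t\varepsilon^{1/4}/\sqrt N .
\]
The vector $(\mu_k)_k$ is a fixed multiple of a difference of two such vectors $y$, so $[BH_t]\le C_t\varepsilon^{1/4}$.

On the other hand, $[H_t]+[BH_t]\le Ce^{-\mu t/2}$ by Eqs.~(\ref{decay}) and (\ref{hess}). The integral of this quantity over $t$ is therefore $o(1)$. Since $[B(\bar\chi\circ\rho)-(\bar B\bar\chi)\circ\rho]=O(1/N)$, Proposition~\ref{resp}(b) follows.

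\section{Fast variables}\label{appD}

\subsection{Proof of Proposition~\ref{fast}}

Let $g$ be one of the five functions $z$, $p$, $q$, and $L_*\rho_a+\mu_ap$. On $\U$ the last two equal $L_{n_c}\rho_a$. Each $g$ has $\pi g=0$ and $[g-\bar g\circ\rho]=o(1)$. Here $\bar g$ is respectively $\bar\chi$, $\Psi$, $\bar B\bar\chi$, or $\mu_a(\Psi-r_a)$, taken at $(u_0,n_0)$.

Multiply the nonlinear part of $\bar g$ at $r_0$ by a smooth cutoff on the scale $R$, equal to one on a disc that contains the box. Call the result $\hat g$. Put $d=\rho-\pi\rho$, and let $e_g$ be
\[
g-(\bar g-\hat g)\circ\rho-\bar g'(r_0)\,d
\]
minus its mean under $\pi$. This mean is $O(1/N)$, because $|\bar g-\hat g|(\rho)\le C|d|^2$. Thus $\pi e_g=0$, $[e_g]\le CR$, and
\begin{equation}
g=\bar g'(r_0)\,d+e_g+O(1/N)\qquad\text{on }\U .\label{lin}
\end{equation}
Let $e$ be the vector of the five functions $e_g$.

The linear part of $\bar\chi$ at $r_0$ is $\zeta_1$. The derivatives of $\bar\chi$, $\Psi$, and $\bar B\bar\chi$ in the direction $(1,1)$ are respectively $t_0$, $1$, and
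\[
\sum_{a,b}\frac{\mu_a}{\mu_a+\mu_b}\,\frac{\partial^2\Psi}{\partial r_a\partial r_b}=\frac{\Psi''}2 .
\]
Since $w=d_e-d_i$, Eq.~(\ref{lin}) proves part (b). It also gives
\begin{equation}
\tilde Lw=-\gamma w+O(|e|+v+1/N).\label{wdrift}
\end{equation}

Define
\[
E_m(x)=\sum_g\int_0^\infty e^{\mu t/2}\big(Q_te_g(x)\big)^m\,dt,\qquad W_m=w^m+C_2E_m .
\]
For $h=Q_te_g$, both $|h|$ and $[h]$ are at most $R_t\equiv CRe^{-\mu t/2}$. This gives $E_m\le CR^m$ and $|\nabla E_2|\le C(E_2^{1/2}+N^{-1/2})/\sqrt N$. Together with $[z-\bar\chi\circ\rho]=o(1)$, this proves part (a).

On $\U$, Eq.~(\ref{split}) gives $\tilde Lh=\partial_th+O((|p|+v)R_t)$. Expanding $h^m$ and using Young's inequality, we find
\[
\tilde Lh^m\le\partial_th^m+\tfrac14\mu h^m+CR_t^m(|p|+v+N^{-1/2})^m .
\]
Multiply by $e^{\mu t/2}$ and integrate by parts:
\begin{equation}
\tilde LE_m\le-\sum_ge_g^m-\tfrac14\mu E_m+CR^m(|p|+v+N^{-1/2})^m .\label{Em}
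\end{equation}
In the same way, Eq.~(\ref{wdrift}) gives $\tilde Lw^m\le-\gamma w^m+C(|e|+v+N^{-1/2})^m$. By part (b), $|p|\le C(|z|+|w|+|e|+1/N)$. Choosing $C_2$ large and then $R$ small proves Eq.~(\ref{store}).

\subsection{Escape from the source}

Fix $n$ near $n_0$. The source $r_3=(u_3,u_3)$ is nondegenerate, so $\Psi_n(u,u)-u$ changes sign near $u_3$. By Proposition~\ref{resp}(a), there is $u$ near $u_3$ for which the network without feedback at $(u,n)$ has $\pi\psi=u$.

Repeat the construction above for this network on a small disc around $r_3$, using only $p$ and $L_*\rho_a+\mu_ap$. On the disc we obtain Eq.~(\ref{Em}) for $L_n$ with $v=0$, the bound $|p|\le C(|d|+|e|+1/N)$, and
\[
L_nd=J_3d+O(|e|+1/N),
\]
where $J_3$ is the Jacobian at the source. Choose a positive definite quadratic form $V$ with $V'(d)J_3d\ge|d|^2$. The flips add at least $\kappa/N$ to its drift, so $L_nV(d)\ge\kappa(|d|^2+1/N)-C|e|^2$.

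Put $U=V(d)-C_3E_2$ and $Z=|d|^2+E_2+1/N$. For large $C_3$ and a small disc,
\[
L_nU\ge\kappa Z,\qquad|U|\le CZ,\qquad|\nabla U|^2\le CZ/N .
\]
Let $F(U)=\operatorname{arsinh}(NU/M)$. By considering $|\delta|F'(U)\le1/2$ and $|\delta|F'(U)>1/2$ separately, one checks that
\[
|F(U+\delta)-F(U)-F'(U)\delta|\le C\delta^2F'(U)N/M .
\]
Hence $L_nF(U)\ge F'(U)Z(\kappa-C/M)$. For a large fixed $M$, this is bounded below by a positive constant. Since $|F(U)|\le C\log N$, the mean exit time from the disc is at most $C\log N$.

\section{Loss of memory in the critical window}\label{appE}

We prove Lemma~\ref{core}. Here $s=N^{-1/3}$ and $|\Delta|\le s^2$. The idea is to add a weak drive that makes the drift of $z$ exactly linear and costs only a bounded relative entropy.

For a constant $\Lambda\ge0$, put
\[
\tilde L_\Lambda=L_{n_c}+vB,\qquad v=-\vartheta(\rho)\,\frac{pq+\Lambda sz}{1+q}.
\]
Here $\vartheta$ is a smooth cutoff on the scale $R$, equal to one on a neighborhood of the box. We take $N$ so large that $\Lambda s\le R$. Then $|v|\le CR^2$, and $[v]\le CR$ because $[q]\le C$. By Eq.~(\ref{exact}), wherever $\vartheta=1$,
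\begin{equation}
\tilde L_\Lambda z=-\Lambda sz .\label{steer}
\end{equation}
The jumps of $z$ are at most $CN^{-7/8}$, and the drift of $\zeta_2(\rho)$ is still $-\gamma\zeta_2+O(R^2)$. By Freedman's inequality, the driven process started in the inner box leaves $\U$ by time $T_1/s$ with probability at most $Ce^{-\kappa N^{2/3}}$.

\subsection{Smoothing}

Take $\Lambda=0$, start in the inner box, and attach the tangent vector $Y$. We claim that
\begin{equation}
\E|Y_t|^2\le C|y|^2\qquad\text{for }t\le1/s .\label{neutral}
\end{equation}
We have $|\theta_{jk}|\le C(K_{jk}+|D_kv|)$. So the matrix $(|\theta_{jk}|)$ has bounded norm, and $\sum_j\theta_{jk}^2\le C\varepsilon$.

Let $m=y\cdot\nabla z$. By Eqs.~(\ref{tan}) and (\ref{steer}), $\mathcal Lm=0$ on $\U$. When $j$ flips, $m$ changes by $\pm(\nabla^2z\,y)_j+\sum_k\theta_{jk}y_kD_kz(x^j)$. Proposition~\ref{resp}(b) therefore gives
\[
\mathcal L(Nm^2)\le CN^{-3/4}|y|^2 .
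\]
Let $y^\perp$ be $y$ minus its two population averages, and put $\Pi(y)=|y^\perp|^2+N(\rho_e(y)-\rho_i(y))^2$. On $\U$, the matrix $\mathsf J$ is within $CR$ in norm of a constant matrix. That matrix acts as $-\mu_a$ on vectors in $V_a$ with zero sum, and as the Jacobian at $r_0$ on vectors that are constant in each population. Hence
\[
\mathcal L\Pi\le-\kappa\Pi+CR|y|^2,\qquad|y|^2\le C(\Pi+Nm^2),
\]
with constants independent of $R$. The last bound uses Proposition~\ref{fast}(a).

For the process killed on leaving $\U$, these inequalities give $\E\Pi(Y_t)\le\Pi(y)+C\sup_{t'\le t}N\E m_{t'}^2$. Gronwall's lemma then bounds $N\E m_t^2$ by $C|y|^2$ for $t\le1/s$. The killed paths are negligible by the Cauchy--Schwarz inequality, because $\E|Y_t|^4\le e^{Ct}|y|^4$ and $t\le N^{1/3}$. This proves Eq.~(\ref{neutral}).

Let $|g|\le1$ and $g_1=e^{\tilde L_0/s}g$. By Eqs.~(\ref{tan}) and (\ref{neutral}), the integrand in Eq.~(\ref{var}) is at least $\kappa|\nabla g_1(x)|^2$. So $|\nabla g_1|^2\le Cs$ in the inner box. Multiply $g_1$ by a smooth function of $\rho$ that is supported in the inner box and equals one on the box scaled by $1/2$. The product $h$ satisfies
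\begin{equation}
[h]\le C\sqrt{Ns}=C/s .\label{smooth}
\end{equation}

\subsection{Contraction}

Start from $x\in\mathcal C$. Run $\tilde L_\Lambda$, with $\Lambda\ge1$, for a time $t\in[1/s,(T_1-1)/s]$, and then run $\tilde L_0$ for a time $1/s$. Exits from $\U$ contribute negligibly to all the estimates below.

On $\U$ we have $|v|\le CR(|z|+|w|+|e|+1/N)$. Equations~(\ref{steer}) and (\ref{store}) give, for every value of $\Lambda$ including zero,
\begin{equation}
\tilde L_\Lambda z^4\le-(4\Lambda-1)sz^4+Cs^5,\qquad
\tilde L_\Lambda W_4\le-\kappa(W_4+|e|^4)+C(z^4+s^6).\label{four}
\end{equation}
In the first stage, therefore, $\E z^4(X_{t'})\le Cs^4(e^{-3\Lambda st'}+1/\Lambda)$. Integrate the second inequality against $e^{-\kappa'(t-t')}$, where $\kappa'=\min(\kappa,\mu)/2$. For large $N$ this gives
\[
\int_0^te^{-\kappa'(t-t')}\,\E(z^4+w^4+|e|^4)(X_{t'})\,dt'\le Cs^4/\Lambda ,
\]
with $C$ independent of $\Lambda$.

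On $\U$ we have $\tilde L_\Lambda-L_*=(p+v)B$. Duhamel's formula, Proposition~\ref{resp}(a), and H\"older's inequality give
\[
|\E h(X_t)-\pi h|\le C[h]\Big(s^2+\int_0^te^{-\mu(t-t')/2}\,\E|p+v|(X_{t'})\,dt'\Big)\le C\Lambda^{-1/4}s\,[h].
\]
The term $s^2$ covers the initial condition and the exits. By Eq.~(\ref{four}), $h(X_t)=g_1(X_t)$ with probability $1-o(1)$. In view of Eq.~(\ref{smooth}), we can fix $\Lambda$ so large that
\[
|\E g(X_{t+1/s})-\pi h|\le1/4 .
\]
The number $\pi h$ does not depend on $x$ or $t$. Hence the final laws of any two such driven processes are within total variation distance $1/4$.

\subsection{Removal of the drive}

The flip rates of the driven and the true process are bounded below and differ by at most $C(|v|+|\Delta|)$. The relative entropy of the driven path law with respect to the true one is therefore at most
\[
CN\int_0^{t+1/s}\E(v^2+\Delta^2)\,dt'\le CN\int_0^{t+1/s}\E(z^4+w^4+|e|^4+s^4)\,dt'\le CNs^3=C,
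\]
by Eq.~(\ref{four}). The constants now depend on the fixed $\Lambda$. An event of driven probability at least $1/4$ thus has true probability at least $\kappa=\exp[-4(C+\log2)]$.

Take two pairs of initial state and final time as in Lemma~\ref{core}, and any set of states. Either the first driven law gives this set probability at least $1/4$, or the second gives its complement probability at least $1/4$. The corresponding true probability is then at least $\kappa$. So the two true laws are within total variation distance $1-\kappa$, which proves the lemma.

\end{document}
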